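# Optimal Query Complexity of the Barycenter Problem on Hyperbolic Space and its Application to Geodesic Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Euclidean space, one gradient of the mean squared distance determines the barycenter. This paper determines how many gradients are needed in a hyperbolic space. For data in a ball of radius $D$, locating the barycenter within any distance between $1$ and $D/2$ takes $\Theta(D/\log D)$ exact gradients, in every dimension $d\ge2$. If each query returns all derivatives up to order $p$, the answer is $\Theta(1+D/\log(Dp))$. The lower bound holds for arbitrary randomized algorithms, even with polynomially many parallel queries, and on data for which a single stochastic geodesic update succeeds. The matching deterministic algorithm reaches distance $\varepsilon$ with $O(D/\log D+\log(1/\varepsilon))$ gradients.

## 1 Introduction

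### 1.1 Background

Hierarchical data are often represented by points of the hyperbolic space $\mathbb H^d$ [2], and averaging is a basic operation on such points. Let $q_1,\dots,q_n$ lie within distance $D$ of a known point $o$, and let $w_i>0$ be weights with sum $1$. The *barycenter* $x^*$, also called the Karcher or Fréchet mean [3], is the minimizer of

$$F(x)=\frac12\sum_{i=1}^n w_i\operatorname{dist}(x,q_i)^2. \tag{1}$$

Enokida, Suzuki and Yamanishi [1] used this problem to compare update rules that rely only on gradients. Applying the analysis of [4], they showed that the geodesic update with learning rate $1/(2D+1)$ reaches accuracy $\varepsilon$ in $O(D\log(D/\varepsilon))$ steps. Their experiments, however, used one data point per step, and the update remained stable at considerably larger learning rates.

This raises two questions. Is the factor $D$ a defect of the update rule, or does every method that works with the gradient of (1) have to pay it? Can the gradient of one summand be more useful than the exact gradient of the sum? We answer both.

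### 1.2 Contribution of This Paper

**a) A Lower Bound for Exact Derivatives of Any Order.** Consider a randomized algorithm that makes $T$ rounds of $k$ queries, each returning the exact derivatives of $F$ up to order $p$. On some instance, its output is with high probability at distance at least $D-O(T\log(Dkp))$ from the barycenter (Theorem 1). Neither the query points nor the computation is restricted.

**b) Matching Algorithms.** We give a deterministic algorithm that uses $O(D/\log D+\log(1/\varepsilon))$ gradients (Theorem 2). We also match the lower bound for every order $p$ (Theorem 3). All constants are independent of the dimension and of the number of points.

**c) Theoretical Comparison against the Stochastic Geodesic Update.** On our hard instances, one update with one sampled data point lands within distance $1$ of the barycenter with high probability. Exact full gradients need $\Omega(D/\log D)$ rounds to come within distance $D/2$.

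### 1.3 Related Work

The function (1) has condition number $O(D)$ on the ball. In this regime the general bounds for Riemannian gradient descent [4] and for accelerated methods [13] are both at least linear in $D$; see [7, Table 1]. Lou et al. [12] gave a convergent reweighting method designed for (1).

Hamilton and Moitra [5] proved an $\tilde\Omega(D)$ lower bound for a single squared distance with a noisy oracle. The noise is essential, since one exact gradient solves that problem. Criscitiello and Boumal [6] removed the noise by adding adversarial bump functions. They obtained $\Omega(D/\log D)$ for deterministic algorithms on general smooth, strongly geodesically convex functions, and asked about randomized algorithms. Han [8] extended this bound to deterministic methods of any fixed order. Other function classes are treated in [7], and tight deterministic bounds for Lipschitz functions appear in [9, 10]. The hard functions in these exact-oracle results are not barycenter objectives, so they leave the complexity of (1) open.

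One might expect (1) to be much easier. Each summand is strongly horospherically convex, and Criscitiello and Kim [11] localize the minimizer of such a function with $O(\log D)$ gradients. For sums they assume an oracle that computes barycenters. Theorem 1 shows that the logarithmic bound fails already for sums of squared distances.

Our proofs use several known ideas. Hiding a minimizer in an exponentially large packing is due to [5], and revealing one hidden level per round goes back to Nemirovski [18]. Counting zeros with Wronskians is classical [15, 16, 17]. Orthonormalizing adaptive measurements under Gaussian noise is standard in adaptive sensing [19]. The upper bound uses the fact that the Hessian has at most one small eigenvalue, as Cohen et al. [20] did for the Euclidean median. Related third-derivative estimates appear in [21], and Riemannian ball optimization appears in [22].

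## 2 Hyperbolic Space and its Barycenters

Throughout, $d\ge2$, $D\ge2$, and the curvature is $-1$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

### 2.1 Half-Space Model of Hyperbolic Space

We use $\mathbb H^d=\{(u,y):u\in\mathbb R^{d-1},\ y>0\}$ with the metric $(|du|^2+dy^2)/y^2$ and base point $o=(0,1)$. The distance satisfies

$$\cosh\operatorname{dist}\big((u,y),(u',y')\big)=\frac{|u-u'|^2+y^2+y'^2}{2yy'}. \tag{2}$$

Geodesics are vertical lines and semicircles orthogonal to the boundary. Horizontal translations and dilations are isometries [23]. The *geodesic update* with learning rate $\eta$ is $x\mapsto\operatorname{Exp}_x(-\eta\operatorname{grad}F(x))$.

### 2.2 The Barycenter Problem and its Oracles

**Definition 1.** A *query of order $p$* at $x\in\mathbb H^d$ returns the exact values of all partial derivatives of $F$ at $x$ of orders $0,\dots,p$. An *algorithm* knows $d$, $D$ and $o$. It chooses its queries and its output $\hat x$ as measurable functions of the answers from earlier rounds and of a random seed.

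Any other coordinates, or covariant derivatives, give the same information.

At a point $x$, write $g=\operatorname{grad}F$, $H=\operatorname{Hess}F$, $r_i=\operatorname{dist}(x,q_i)$ and

$$S=\sum_i w_i\,r_i\coth r_i,\qquad R=\operatorname{dist}(x,x^*).$$

For $x\ne x^*$, let $e$ be the unit vector pointing to $x^*$, and put $a=-\langle g,e\rangle$.

**Lemma 1.**

1. $H=SI-M$, where $M\succeq0$ and $\operatorname{tr}M=S-1$. Hence $I\preceq H\preceq SI$, and $H(v,v)+H(v',v')\ge S+1$ for orthonormal $v,v'$.
2. $S$ is 1-Lipschitz, $R\le a\le|g|\le S\le1+D+\operatorname{dist}(o,x)$, and $\operatorname{dist}(o,x^*)\le D$.
3. The component of $g$ orthogonal to a unit vector $v$ has squared norm at most $S\,H(v,v)$.
4. $\|\nabla H\|\le CS$. The restriction $\varphi$ of $F$ to a unit-speed geodesic satisfies $|\varphi'''|\le C\varphi''$.
5. With $\rho=\min\{R,1\}$, we have $H(e,e)\le Ca/\rho$ and $|g|^2\le C\rho Sa$.

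The proof is in Appendix B.1.

### 2.3 Difficulties in Hiding the Barycenter

The function $F$ is real analytic, so an adversary cannot change it near one query without changing it everywhere. Moreover, an algorithm can combine exact answers with arbitrarily large coefficients to cancel unwanted terms. We need a limitation that survives every such combination.

We place the data on the horocycle

$$q(s)=\big((s,0,\dots,0),\,h\big),\qquad h=3e^{-D}.$$

By (2), $\operatorname{dist}(o,q(s))\le D$ for $s\in[0,1]$. Put $\Psi(c)=\frac12\operatorname{arcosh}^2c$, which is holomorphic on $\mathbb C\setminus(-\infty,-1]$. For a query point $x$, put $c_x(s)=\cosh\operatorname{dist}(x,q(s))$ and

$$V_x=\operatorname{span}\{s^i\,\Psi^{(j)}(c_x(s)):0\le j\le p,\ 0\le i\le2j\}. \tag{3}$$

This space has dimension at most $(p+1)^2$. By (2), $c_x$ and all its derivatives in $x$ are polynomials in $s$ of degree at most $2$. The chain rule therefore shows that every number returned at $x$ is the integral of a member of $V_x$ against the data distribution.

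**Lemma 2.** For any $x_1,\dots,x_m\in\mathbb H^d$, every nonconstant function in $\mathbb R+V_{x_1}+\dots+V_{x_m}$ has at most $Cm^6p$ critical points on $\mathbb R$.

The proof is in Appendix A.1. It matters that the bound is polynomial and does not depend on where the queries are.

### 2.4 Explicit Form of the Hard Instance

Suppose that the algorithm makes $T\le D$ rounds of $k$ queries of order $p$. Take an integer $\Lambda=\lceil C(Dk)^6p^2\rceil\ge100D$. For large $C$, the sum of $\mathbb R$ and any $Tk$ spaces $V_x$ has the following property.

> **(P)** Its dimension is at most $\Lambda$, and each nonconstant member has fewer than $\Lambda$ critical points.

Let $I_0=[0,1]$. For $t=1,\dots,T+1$, cut $I_{t-1}$ into $\Lambda^{22}$ equal intervals and choose $I_t$ uniformly among them. Let $\theta_t$ be the left endpoint of $I_t$. Let $G_t=\{s_{t,0},\dots,s_{t,\Lambda^5}\}$ be the grid that cuts $I_t$ into $\Lambda^5$ equal cells. With independent standard normal variables $Z_{t,i}$, define

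$$\nu_t=\sum_{i=0}^{\Lambda^5}\big(\Lambda^{-8}+\Lambda^{-9}Z_{t,i}\big)\delta_{s_{t,i}},\qquad \mu=\delta_{\theta_{T+1}}+\sum_{t=0}^{T-1}\nu_t. \tag{4}$$

With high probability all coefficients are positive. The instance is then $\mu$, normalized and placed on the horocycle. It consists of one heavy point and light points at $T$ scales. The random weights at each scale conceal the finer scales for one round.

**Theorem 1.** Let $T,k,p\ge1$. For every randomized algorithm making $T$ rounds of $k$ queries of order $p$, there is an instance with at most $(Dkp)^C$ points on which

$$\operatorname{dist}(\hat x,x^*)\ge D-C\,T\log(Dkp)$$

with probability at least $1-1/D$. In this instance, weight at least $1-1/D$ sits at one location within distance $1$ of $x^*$.

The same conclusions hold with equal weights $w_i=1/n$ and repeated points, if $n$ is unrestricted and is not given to the algorithm.

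The proof is in Appendix A.

**Remark 1.** The theorem covers momentum methods, Newton methods and adaptive learning rates, with the exponential map or with any retraction. It also covers the reweighting step of [12] in the hyperboloid model. That step normalizes $\sum_iw_i(r_i/\sinh r_i)q_i=Sx-g$, and $S$ is determined by $\operatorname{tr}H=1+(d-1)S$.

**Remark 2.** With the affine-invariant metric, the $2\times2$ positive definite matrices form the product of a line and a rescaled $\mathbb H^2$. Taking data of determinant one transfers the lower bound to their Karcher mean.

## 3 Theoretical Analysis

We now show that Theorem 1 is sharp, and then compare full and stochastic gradients.

### 3.1 Comparison with a Constant Learning Rate

**Theorem 2.** For $0<\varepsilon\le1$, a deterministic algorithm finds a point within distance $\varepsilon$ of $x^*$ using

$$O\!\left(\frac{D}{\log D}+\log\frac1\varepsilon\right)$$

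evaluations of $\operatorname{grad}F$.

Compared with the bound $O(D\log(D/\varepsilon))$ from [1], the dependence on $D$ is sublinear and no longer multiplies the accuracy term.

The algorithm descends along the vertical geodesic above $x^*$. Outside a small set of heights, $F$ forms a narrow valley around this geodesic, and two gradients locate the valley accurately enough to descend a distance of order $\log D$. There are three subroutines, specified in Appendix B.

- **Slide** performs this fast move without checking it.
- **Step** makes slow but guaranteed progress at a given scale, using geodesic updates.
- **Probe** uses Step to return to the valley. It can fail only if the valley has already been lost, and it may halt with a point near $x^*$.

**Algorithm 1**

1. Set $x=(0,e^{2D})$ and $K=\lceil D^{1/4}\rceil$.
2. Repeat the following block until a call to Probe halts.
   - Put $x^{(0)}=x$ and $x^{(i+1)}=\mathrm{Slide}(x^{(i)})$ for $i<K$.
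   - By bisection, find $j$ such that Probe succeeds at $x^{(j)}$ and either $j=K$ or Probe fails at $x^{(j+1)}$.
   - Replace $x$ by the output of $\mathrm{Probe}(x^{(j)})$.
3. From the halting point, apply Step a fixed number of times at each scale $\sigma=\frac12,\frac14,\dots$, ending with the first scale for which $2\sigma\le D^{-20}$.
4. Repeat the cycle of Lemma 7 until the guaranteed accuracy is $\varepsilon$.

Higher derivatives help only through the logarithm of their order.

**Theorem 3.** Let $p\ge1$ and $1\le\varepsilon\le D/2$. The number of queries of order $p$ that is necessary and sufficient to find a point within distance $\varepsilon$ of the barycenter is

$$\Theta\!\left(1+\frac{D}{\log(Dp)}\right).$$

This holds for deterministic algorithms and for randomized algorithms with success probability $2/3$.

Both theorems are proved in Appendix B.

### 3.2 "Averaging" Problem of the Full Gradient

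The stochastic geodesic update samples $i$ with probability $w_i$ and uses the gradient of $\frac12\operatorname{dist}(\cdot,q_i)^2$. With learning rate $1$ it moves exactly to $q_i$. Theorem 1 therefore gives the following separation.

**Corollary 1.** Let $k,p\le D^{O(1)}$. For every algorithm with $o(D/\log D)$ rounds, there is an instance on which its error is at least $(1-o(1))D$ with probability at least $1-1/D$. On the same instance, one stochastic geodesic update has error at most $1$ with probability at least $1-1/D$.

There is also a separation in the worst case. By Sturm's law of large numbers [14, Theorem 4.7], the stochastic update with learning rate $1/t$ satisfies

$$\mathbb E\operatorname{dist}(x_t,x^*)^2\le 2F(x^*)/t\le D^2/t.$$

Thus twelve single-point gradients give error at most $D/2$ with probability at least $2/3$ on every instance. The same task takes $\Theta(D/\log D)$ full gradients.

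The gradient of one summand points exactly at a data point. Averaging perturbs this direction by an angle that is only polynomially small in $D$, and geodesics with such an angle between them separate after distance $O(\log D)$.

## 4 Conclusion and Future Work

We have determined the query complexity of the hyperbolic barycenter problem up to absolute constants, for all dimensions $d\ge2$, all orders of derivatives, and accuracies between $1$ and $D/2$. The nearly linear dependence on the radius is unavoidable for methods that see only the total loss. The lower bound does not constrain methods that inspect individual data points.

Two questions remain. We do not claim that the term $\log(1/\varepsilon)$ in Theorem 2 is optimal for very small $\varepsilon$. Also, our equal-weight instances have no explicit bound on $n$, and it would be interesting to determine the complexity jointly in $n$ and $D$.

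## A Appendix: Derivation of the Lower Bound

### A.1 Counting Critical Points

We use two classical facts. First, analytic functions on an interval are linearly dependent if and only if their Wronskian vanishes identically. Second, if none of the Wronskians $W(\psi_1,\dots,\psi_j)$, $1\le j\le b$, has a zero on an interval, then a nontrivial linear combination of $\psi_1,\dots,\psi_b$ has at most $b-1$ zeros there [15].

*Proof of Lemma 2.* Write $c_l=c_{x_l}$, $Q_l=c_l^2-1$, $A_l=\operatorname{arcosh}c_l$ and $\Omega=\prod_lQ_l$. Each $c_l$ is a strictly convex quadratic with $c_l\ge1$. Hence $\Omega$ has degree $4m$ and at most $m$ distinct real zeros.

Define the vector spaces of rational functions

$$\mathcal R_N=\{P/\Omega^N:\deg P\le5mN\}.$$

They increase with $N$, they satisfy $\mathcal R_N\mathcal R_{N'}\subset\mathcal R_{N+N'}$, and differentiation maps $\mathcal R_N$ into $\mathcal R_{N+1}$. The functions $s$, $1/Q_l$, $c_l'/Q_l$ and $Q_l'/Q_l$ belong to $\mathcal R_1$.

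Let $f$ be a nonconstant function as in the lemma. It is analytic on $\mathbb R$. Fix one of the at most $m+1$ components $J$ of $\{\Omega\ne0\}$. On $J$ we have

$$\Psi'(c_l)=\frac{A_l}{\sqrt{Q_l}},\qquad A_l'=\frac{c_l'}{\sqrt{Q_l}}.$$

Repeated differentiation of the identity $\Psi''(c)=(1-c\Psi'(c))/(c^2-1)$ gives $\Psi^{(j)}(c_l)\in\mathcal R_{Cj}+\mathcal R_{Cj}\Psi'(c_l)$ for $j\ge1$. Therefore

$$f'=\alpha_0+\sum_{l=1}^mA_l\psi_l,\qquad \psi_l=\frac{\alpha_l}{\sqrt{Q_l}},$$

with $\alpha_0,\dots,\alpha_m\in\mathcal R_N$ and $N=O(p)$. By induction on $i$,

$$\sqrt{Q_l}\,\psi_l^{(i)}\in\mathcal R_{N+i},\qquad f^{(i+1)}-\sum_lA_l\psi_l^{(i)}\in\mathcal R_{N+i}. \tag{5}$$

The second statement uses $A_l'\psi_l^{(i)}=(c_l'/Q_l)\sqrt{Q_l}\,\psi_l^{(i)}$.

Relabel so that $\psi_1,\dots,\psi_b$ is a basis of the span of all the $\psi_l$ on $J$. Put $W_j=W(\psi_1,\dots,\psi_j)$ for $j\le b$, and $W_{b+1}=W(\psi_1,\dots,\psi_b,f')$.

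At each point, the column $\big(\sum_lA_l\psi_l^{(i)}\big)_{0\le i\le b}$ is a linear combination of the first $b$ columns of $W_{b+1}$. Subtracting it from the last column removes all the functions $A_l$. By (5), each $W_j$ is thus a nowhere vanishing function times a member of $\mathcal R_{(m+1)(N+m)}$. So $W_j$ either vanishes identically or has $O(m^2(p+m))$ zeros. Only $W_{b+1}$ can vanish identically, and in that case $f'$ is a linear combination of $\psi_1,\dots,\psi_b$.

Cut $J$ at the $O(m^3(p+m))$ zeros of the Wronskians that do not vanish identically. In both cases, the second classical fact shows that $f'$ has at most $m$ zeros on each piece. Summing over all pieces, cut points and components gives $O(m^5(p+m))=O(m^6p)$. ∎

### A.2 Oscillation on a Random Interval

Write $\operatorname{osc}_If=\max_If-\min_If$ and $\|f\|_G^2=\sum_{s\in G}f(s)^2$.

**Lemma 3.** Let $V$ be a space of analytic functions with property (P). Let $G$ be the grid that cuts an interval $I$ into $\Lambda^5$ equal cells. Let $I'$ be uniform among the $\Lambda^{22}$ equal subintervals of $I$. Then $\|\cdot\|_G$ is a norm on $V$, and with probability at least $1-3\Lambda^{-3}$,

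$$\operatorname{osc}_{I'}f\le\Lambda^{-13}\|f\|_G\quad\text{for all }f\in V. \tag{6}$$

*Proof.* By Rolle's theorem, a nonzero member of $V$ has at most $\Lambda<|G|$ zeros. This proves the first claim.

Let $b_1,b_2,\dots$ be an orthonormal basis for this norm. Then $|b_i|\le1$ on $G$. At most $\Lambda^2$ cells have an interior critical point of a nonconstant $b_i$, and $I'$ falls in such a cell with probability at most $\Lambda^{-3}$.

On any other cell, all the $b_i$ are monotone. Their oscillations on that cell total at most $2\Lambda$, and they are additive over its $\Lambda^{17}$ subintervals. By Markov's inequality, $\sum_i\operatorname{osc}_{I'}b_i\le\Lambda^{-13}$ except with conditional probability $2\Lambda^{-3}$. This implies (6), since every coefficient of $f$ in the basis has absolute value at most $\|f\|_G$. ∎

### A.3 One Scale per Round

*Proof of Theorem 1 with general weights.* We may assume $T\le D$, since otherwise the distance bound is trivial.

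Let $E$ be the event that $|Z_{t,i}|<\Lambda$ for all $t,i$. Then $\Pr(E^c)\le4\Lambda^6e^{-\Lambda^2/2}\le\Lambda^{-3}$. On $E$, the measures $\nu_t$ are positive and have combined mass at most $4\Lambda^{-2}$.

We strengthen the oracle. It first reveals the total mass of $\mu$. It then answers a query $x$ with $\int f\,d\mu$ for every generator $f$ in (3). These numbers determine the original answers, and they also make sense for signed measures. Extend the algorithm measurably to all sequences of answers, and fix its seed.

For $0\le t\le T$, the measure $\delta_{\theta_{T+1}}+\sum_{i\ge t}\nu_i$ is supported in $I_t$. Let $\mu_t$ be obtained from $\mu$ by moving this entire measure to $\theta_t$. Then $\mu_t$ does not depend on $I_{t+1},\dots,I_{T+1}$.

Let $P_t$ be the joint law of all the intervals and the transcript through round $t$ when the algorithm runs on $\mu$. Let $P_t'$ be the same law when it runs on $\mu_t$. Let $\Delta_t$ be their total variation distance. Since $\mu$ and $\mu_0$ have the same mass, $\Delta_0=0$. We claim that

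$$\Delta_t\le\Delta_{t-1}+5\Lambda^{-3}. \tag{7}$$

*The next interval is usually good.* Let $V$ be the sum of $\mathbb R$ and the spaces $V_x$ over all queries through round $t$. It is determined by the transcript through round $t-1$. Let $B_t$ be the event that (6) fails for $V$, $G_{t-1}$ and $I_t$.

Under $P'_{t-1}$, the interval $I_t$ is uniform given the transcript and $I_0,\dots,I_{t-1}$. Lemma 3 thus gives

$$P_t(B_t)=P_{t-1}(B_t)\le\Delta_{t-1}+3\Lambda^{-3}. \tag{8}$$

*A good interval is concealed by the weights.* Condition on all the intervals and on all $Z_{j,i}$ with $j\ne t-1$. Except with probability $\Lambda^{-3}$, these variables all have absolute value below $\Lambda$. Assume that they do. Then $\tau=\mu-\mu_t$ is a fixed measure, and

$$\Big|\int f\,d\tau\Big|\le2\operatorname{osc}_{I_t}f.$$

List the measured functions in order, starting with $1$. Discard each function that is a linear combination of earlier ones, since its answer is already determined. Apply Gram–Schmidt to the rest, using the norm $\|\cdot\|_{G_{t-1}}$. This gives at most $\Lambda$ functions $b_1,b_2,\dots$, each determined by the earlier answers. Their integrals carry exactly the information in the transcript.

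By rotational invariance of the Gaussian vector $(Z_{t-1,i})_i$, the variable $\sum_ib_j(s_{t-1,i})Z_{t-1,i}$ is standard normal given the earlier answers. So for both $\mu$ and $\mu_t$, the $j$th answer is conditionally normal with variance $\Lambda^{-18}$. For the same history, the two means differ by $\int b_j\,d\tau$. Along any transcript outside $B_t$, all these differences have absolute value at most $2\Lambda^{-13}$.

Call the two conditional laws $P$ and $P'$. Define a third law $\widetilde P$ like $P'$, but with each difference of means clipped to $[-2\Lambda^{-13},2\Lambda^{-13}]$. The chain rule for relative entropy gives

$$\mathrm{KL}(P\,\|\,\widetilde P)\le\Lambda\,\frac{(2\Lambda^{-13})^2}{2\Lambda^{-18}}=2\Lambda^{-7}.$$

By Pinsker's inequality, $P$ and $\widetilde P$ are within $\Lambda^{-3}$ in total variation. The laws $\widetilde P$ and $P'$ agree outside $B_t$, where no clipping occurs. Hence, for every event $A$,

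$$P(A)\le P(B_t)+\widetilde P(A\setminus B_t)+\Lambda^{-3}\le P(B_t)+P'(A)+\Lambda^{-3}.$$

Removing the conditioning and using (8) proves (7). In particular, $\Delta_T\le5\Lambda^{-2}$.

*The output is far away.* Put

$$r_0=\log\big(\Lambda^{-22(T+1)}/h\big)=D-\log3-22(T+1)\log\Lambda.$$

By (2),

$$\operatorname{dist}(q(s),q(s'))=2\operatorname{arsinh}\frac{|s-s'|}{2h}\ge2\log\frac{|s-s'|}{h}.$$

Given $I_T$, the $\Lambda^{22}$ possible points $q(\theta_{T+1})$ are therefore pairwise at distance at least $2r_0$. Under $P'_T$ they remain equally likely given the output, and at most one of them is at distance less than $r_0$ from it. Consequently, when the algorithm runs on $\mu$,

$$\Pr\big[E\text{ holds and }\operatorname{dist}(\hat x,q(\theta_{T+1}))\ge r_0\big]\ge1-5\Lambda^{-2}-\Lambda^{-22}-\Lambda^{-3}\ge1-6\Lambda^{-2}. \tag{9}$$

This holds for every seed. So some fixed realization in $E$ satisfies the same bound over the random seed alone.

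That instance has at most $1+T(\Lambda^5+1)$ points, and its light points have total weight at most $4\Lambda^{-2}$. At the heavy point, Lemma 1(2) gives $R\le|g|\le8D\Lambda^{-2}\le1$. Since $\log\Lambda=O(\log(Dkp))$, the theorem follows. ∎

### A.4 Equal Weights

An exact oracle could detect a naive rounding of the weights. We first randomize some positions, which makes the law of the transcript continuous in the weights.

*Proof of Theorem 1 with equal weights.* Add to $\mu$ another $\Lambda$ atoms, each of mass $\Lambda^{-3}$. Draw their positions $\xi=(\xi_1,\dots,\xi_\Lambda)$ independently of $\mu$, from a continuous density $\chi$ with compact support in $\prod_i\big(\frac{i-1}\Lambda,\frac i\Lambda\big)$.

An algorithm with the strengthened oracle could add these atoms itself, so (9) still holds. Fix a realization of $\mu$ in $E$ for which it holds over $\xi$ and the seed. Normalize the weights, and regard them as a variable $w$ in the open probability simplex.

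Fix the seed. After redundant answers are discarded, the transcript is a vector $Y=(Y_1,\dots,Y_m)$ with $m<\Lambda$. Here $Y_l$ is the integral of a function $f_l$ determined by $Y_1,\dots,Y_{l-1}$, and $1,f_1,\dots,f_m$ are linearly independent. We regard transcripts as points of the disjoint union of the spaces $\mathbb R^m$.

For a fixed $Y$, freeze these functions and let $\Phi_{Y,w}(\xi)$ be the vector of their integrals. This map is a submersion. Otherwise, some nontrivial combination of the $f_l$ would have a critical point at each of the $\Lambda$ distinct points $\xi_i$, contrary to (P).

Apply the coarea formula to the first answer, then within each of its level sets to the second answer, and so on. This shows that the adaptive transcript has density

$$\pi_w(Y)=\int_{\Phi_{Y,w}(\xi)=Y}\frac{\chi(\xi)}{\sqrt{\det\big(\mathrm D\Phi_{Y,w}\,\mathrm D\Phi_{Y,w}^{\top}\big)}}\;d\mathcal H^{\Lambda-m}(\xi).$$

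For each $Y$ this is continuous in $w$, because the submersion depends smoothly on $w$ and $\chi$ is continuous with compact support. By Scheffé's lemma, the law of the transcript is continuous in total variation.

By dominated convergence over the seed, $\Pr[\operatorname{dist}(\hat x,q(\theta_{T+1}))\ge r_0]$ is continuous in $w$. We can therefore choose rational weights for which this probability is at least $1-1/D$ and the light points have total weight at most $6\Lambda^{-2}$. Then fix $\xi$ so that the probability bound holds over the seed alone. As before, $x^*$ is within distance $1$ of the heavy point. Finally, rational weights are equal weights with repeated points. ∎

## B Appendix: Proofs of the Upper Bounds

### B.1 Hessian of the Barycenter Objective

*Proof of Lemma 1.* Let $\zeta(r)=r\coth r$, and let $v_i$ be the unit vector from $x$ to $q_i$ (any unit vector if $r_i=0$). The standard formulas are

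$$g=-\sum_iw_ir_iv_i,\qquad H=\sum_iw_i\big[\zeta(r_i)I-(\zeta(r_i)-1)v_iv_i^\top\big].$$

They give item 1.

For item 2, use $0\le\zeta'\le1$ and $\max\{1,r\}\le\zeta(r)\le1+r$. Along the geodesic from $x$ to $x^*$ we have $a=\int_0^R\varphi''\ge R$. Projection onto the convex ball of radius $D$ about $o$ increases no $r_i$, so this ball contains $x^*$.

For item 3, let $\beta_i$ be the angle between $v$ and $v_i$. Then

$$\Big(\sum_iw_ir_i\sin\beta_i\Big)^2\le\Big(\sum_iw_ir_i\Big)\Big(\sum_iw_ir_i\sin^2\beta_i\Big)\le S\,H(v,v).$$

It suffices to prove item 4 for one data point. Since $\|\nabla v_i\|\le\coth r_i$, we have $\|\nabla H\|\le2\zeta'+2(\zeta-1)\coth r\le C\zeta$. Along a complete geodesic at distance $b$ from the data point, the hyperbolic law of sines gives

$$\varphi''=1+\kappa(r)\sinh^2b,\qquad \kappa(r)=\frac{\zeta(r)-1}{\sinh^2r}.$$

The function $\kappa$ is smooth and positive on $[0,\infty)$, and $\kappa'/\kappa\to-2$ at infinity. Hence $|\kappa'|\le C\kappa$, which gives $|\varphi'''|\le C\varphi''$.

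For item 5, item 4 gives $a\ge\int_0^\rho\varphi''\ge c\rho H(e,e)$. If $R\ge1$, item 3 then gives $|g|^2\le a^2+S\,H(e,e)\le CSa$. If $R\le1$, the Hessian has norm at most $2S(x)$ on the segment $\gamma$ from $x$ to $x^*$. Therefore

$$|g|\le\int_0^R|H\gamma'|\le\int_0^R\sqrt{2S(x)\varphi''}\le\sqrt{2S(x)Ra}.\qquad∎$$

### B.2 Guaranteed Progress

From now on, $D$ exceeds a sufficiently large absolute constant; enlarging a smaller $D$ changes only the constants. All subroutines will be called within distance $O(D)$ of $o$, where $S=O(D)$. We write $\hat g=g/|g|$.

By Lemma 1(4), a difference of two nearby gradients computes $H(v,v)$ to any prescribed accuracy. Estimate $H(v,v)+H(v',v')$ within $\frac12$ for an orthonormal pair, and add $\frac12$. The result $L$ lies in $[S(x)+1,\,2S(x)+1]$. Hence

$$S\le L\le5S\quad\text{on the unit ball about }x. \tag{10}$$

**Lemma 4.** There are a constant $c_0>0$ and a procedure $\mathrm{Step}(x,\sigma)$, for $0<\sigma\le1$, that uses $O(\log D)$ gradients and moves $x$ by at most $\sigma$. If $R(x)\ge\sigma$ and $\min\{R(x),1\}\le4\sigma$, it decreases $R$ by at least $c_0\sigma$.

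*Proof.* Let $\delta$ be a sufficiently small absolute constant, and compute $L$. The procedure has two cases.

- If $|g(x)|\ge\delta L\sigma$, return $\operatorname{Exp}_x(-\delta^2\sigma\hat g)$.
- Otherwise iterate $x_{j+1}=\operatorname{Exp}_{x_j}(-g_j/L)$ from $x_0=x$, where $g_j=g(x_j)$. At each $j$, if $|g_j|<\sigma/2$, return $x$. If not, and $|g_{j+1}|>0.99|g_j|$, return $\operatorname{Exp}_{x_j}(-\sqrt\delta\,\sigma\hat g_j)$.

In the second case the gradient norms decrease geometrically until the procedure stops. So there are $O(\log D)$ iterations, and $\operatorname{dist}(x,x_j)\le100\delta\sigma$. For small $\delta$, the procedure always stays within $\sigma/2$ of $x$.

Now assume the hypotheses on $R(x)$. Then $R\ge\sigma/2$ at every point involved, so the Hessian of $R$ has norm $\coth R\le C/\sigma$. A move of length $l$ at angle $\beta$ to $e$ thus decreases $R$ by at least

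$$l\cos\beta-Cl^2/\sigma. \tag{11}$$

In the first case, Lemma 1(5) gives $\cos\beta=a/|g|\ge|g|/(C\rho S)\ge c\delta$. The decrease is at least $(c\delta^3-C\delta^4)\sigma$.

In the second case, $|g_j|\ge R(x_j)\ge\sigma/2$, so the procedure stops with $|g_{j+1}|>0.99|g_j|$. At $x_j$, Lemma 1(5) and (10) give $H(e,e)\le C\delta S$. The angle $\beta$ between $-g_j$ and $e$ is acute, since $a>0$.

Suppose that $\beta\ge\pi/3$. Lemma 1(1) and the triangle inequality for the norm defined by $H$ give

$$\sqrt{H(\hat g_j,\hat g_j)}\ge\tfrac{\sqrt3}2\sqrt{S-H(e,e)}-\sqrt{H(e,e)}\ge\sqrt{S/2}.$$

Thus $H(\hat g_j,\hat g_j)\ge L/10$. Since $0\preceq I-H/L\preceq I$, Taylor's formula with parallel transport yields

$$|g_{j+1}|\le|(I-H/L)g_j|+CS|g_j|^2/L^2\le(\sqrt{0.9}+C\delta)|g_j|\le0.99|g_j|.$$

This is a contradiction, so $\beta<\pi/3$. By (11), the net decrease of $R$ is at least $(\sqrt\delta/2-C\delta-100\delta)\sigma$. For small $\delta$, the decrease in each case is a positive constant times $\sigma$. ∎

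Consequently, if $\min\{R,1\}\le4\sigma$ initially, repeated calls decrease $R$ by at least $c_0\sigma$ each until $R<\sigma$. From then on, $R<2\sigma$.

### B.3 Following the Vertical Geodesic

Write $x^*=(u^*,y^*)$, and set

$$\omega=D^{-1/8},\qquad \ell=\tfrac12\log(1/\omega)=\tfrac1{16}\log D.$$

The *level* of $x=(u,y)$ is $t(x)=\log(y/y^*)$. We call $x$ *aligned* if $t(x)\ge0$ and $|u-u^*|\le\omega y$. These notions are used only in the analysis.

**Lemma 5.** There is a procedure $\mathrm{Probe}(x)$ that uses $O(\log^2D)$ gradients and has one of three outcomes.

- It *halts* with a point at which $R<2$.
- It *succeeds* and returns an aligned point of level $t(x)-2\ell$.
- It *fails*. This happens only if $x$ is not aligned.

*Proof.* Translate and dilate so that $x=(0,1)$. Let $x_0=x$ and $x_{j+1}=\mathrm{Step}(x_j,1)$. Compute this sequence up to $j=2m$, where $m=\lceil c_0^{-1}\log D\rceil$.

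If $\operatorname{dist}(x_m,x_{2m})\le4$, halt with $x_{2m}$. In this case some computed iterate has $R<1$, since otherwise that distance would be at least $c_0m>4$. Hence $R(x_{2m})<2$.

Otherwise, $R(x_j)\ge1$ for all $j\le m$, since if not, both $x_m$ and $x_{2m}$ would have $R<2$. In particular $R(x)\ge\log D$. For the analysis, continue the sequence to the first index $J$ with $R(x_J)<1$. For $j\le J$,

$$\operatorname{dist}(x,x_j)\ge R(x)-R(x_j)\ge c_0j.$$

A segment of length at most $1$ that starts at distance $r\ge2$ from $x$ subtends an angle at most $1/\sinh(r-1)$ at $x$. Sum this along the path $x_m,\dots,x_J,x^*$. The directions from $x$ to $x_m$ and to $x^*$ then differ by $O(e^{-c_0m})=O(1/D)$.

If the direction to $x_m$ makes an angle greater than $1$ with the downward vertical, fail. Otherwise let $(\hat u,0)$ be the boundary endpoint of the ray in that direction, and return $(\hat u,\omega)$.

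A ray from $(0,1)$ with direction $(v\sin\beta,-\cos\beta)$, where $|v|=1$, ends at $(v\tan(\beta/2),0)$. For $\beta\le\pi/2$, this endpoint is a Lipschitz function of the direction. Moreover, the point at distance $R$ along the ray is within Euclidean distance $O(e^{-R})$ of the endpoint. Hence $|\hat u-u^*|+y^*=O(1/D)\le\omega^2$, and the returned point is aligned.

Finally, suppose that $x$ is aligned, so that $|u^*|\le\omega$ and $y^*\le1$. By (2), $\cosh R(x)\le3/(2y^*)$, and so $y^*\le3/D$. Thus $x^*$ is within Euclidean distance $2\omega$ of $(0,0)$. The direction to $x^*$ is then within $O(\omega)$ of the downward vertical, and the procedure does not fail. ∎

We now define $\mathrm{Slide}(u,y)$. Let $G(z)=F(u+yz,y)$ for $z\in\mathbb R^{d-1}$, and let $\mathbf e_1$ be the first coordinate vector. Two gradients give $\nabla G(0)$ and

$$b=\big(\partial_1G(\omega\mathbf e_1)-\partial_1G(0)\big)/\omega.$$

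Put $u'=u-y\nabla G(0)/b$ if $|\nabla G(0)|<b$, and $u'=u$ otherwise. Return $(u',\sqrt\omega\,y)$. This lowers the level by $\ell$ and moves the point by at most $1+\ell$.

**Lemma 6.** There is a family of $O(\sqrt D\log D)$ unit intervals, called *rough*, with the following property. If $x$ is aligned, $\ell\le t(x)\le3D$, and $t(x)$ lies in no rough interval, then $\mathrm{Slide}(x)$ is aligned.

*Proof.* Let $\gamma(t)=(u^*,y^*\exp t)$, $\varphi=F\circ\gamma$, and $N(t)=\varphi''(t)/S(\gamma(t))$. For integers $0\le i\le3D$, call $[i,i+1]$ rough if $N>\omega^4$ somewhere on it.

For $t\ge0$ we have $\varphi'\ge0$ and $S\ge\max\{1,\varphi'\}$. Therefore

$$\int_0^{3D+1}N\le\int_0^{3D+1}\frac{2\varphi''}{1+\varphi'}=2\log\big(1+\varphi'(3D+1)\big)=O(\log D).$$

By Lemma 1(2) and 1(4), $\log N$ is $C$-Lipschitz. Each rough interval thus contributes at least $c\omega^4=c/\sqrt D$ to this integral, which bounds their number.

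Now let $x$ satisfy the hypotheses, and put $z^*=(u^*-u)/y$, so that $|z^*|\le\omega$. Evaluate $S$, $\varphi'$ and $\varphi''$ at $\gamma(t(x))$, the point that corresponds to $z^*$. There $\varphi''\le\omega^4S$, and Lemma 1(3) gives $|\nabla G(z^*)|\le\omega^2S$.

The vertical diagonal entry of $M$ is $S-\varphi''$, so the horizontal block of $M$ has trace $\varphi''-1$. The Christoffel symbols $\Gamma^y_{ij}=\delta_{ij}/y$ show that $\nabla^2G(z^*)$ is the horizontal block of $H$ plus $\varphi'I$. Hence

$$\nabla^2G(z^*)=(S+\varphi')I+O(\omega^4S).$$

For $|z|\le1$, the chain rule gives $\|\nabla^3G\|\le C(\|\nabla H\|+\|H\|+|g|)\le CS$. Since $S+\varphi'\ge S$, Taylor's formula yields

$$b=(S+\varphi')(1+O(\omega)),\qquad \nabla G(0)=-(S+\varphi')z^*+O(\omega^2S).$$

It follows that $|\nabla G(0)|<b$ and $|u'-u^*|=O(\omega^2)y\le\omega\cdot\sqrt\omega\,y$. The new level is nonnegative, so the new point is aligned. ∎

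### B.4 Convergence of Algorithm 1

**Lemma 7.** Given a point with $R\le r\le D^{-20}$, a cycle using $O(\log D)$ gradients produces a point with $R\le Cr/D$.

*Proof.* The cycle computes $L$ as in (10) and makes $\lceil60\log D\rceil$ geodesic updates with learning rate $1/L$. If $g=0$, it stops. Otherwise it estimates $H(\hat g,\hat g)$ within $1/D$ by a number $b$, and makes one update with $\eta=1/\max\{1,b\}$.

Use normal coordinates $z$ at $x^*$. Let $H_*$ be the Hessian there, $\lambda\ge1$ its smallest eigenvalue, and $v$ a corresponding unit eigenvector. By Lemma 1(1) and (10), all other eigenvalues lie in $[L/10,L]$.

For $|z|\le2r$, Lemma 1(4) gives $g=H_*z+O(Dr^2)$. A geodesic update with $\eta\le1$ therefore has the form

$$z\mapsto z-\eta H_*z+O(D^2r^2),$$

and $D^2r^2\le D^{-18}r$. The updates with rate $1/L$ thus stay in $|z|\le2r$. After them, for some $|\alpha|\le2r$,

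$$z=\alpha v+O(D^{-6}r),\qquad g=\lambda\alpha v+O(D^{-5}r).$$

The last update leads to $(1-\eta\lambda)\alpha v+O(D^{-5}r)$. If $|\alpha|\le D^{-3}r$, this is $O(D^{-2}r)$, because $\lambda=O(D)$. Otherwise $\hat g=\pm v+O(D^{-2})$. Then $b=\lambda+O(1/D)$, and so $|1-\eta\lambda|=O(1/D)$. ∎

*Proof of Theorem 2.* Since $\operatorname{dist}(o,x^*)\le D$, we have $|u^*|\le e^D$ and $e^{-D}\le y^*\le e^D$. The initial point is therefore aligned and has level at most $3D$.

By Lemma 5, each later block also starts at an aligned point, and the starting levels decrease. Probe cannot fail at $x^{(0)}$. If it succeeds at $x^{(K)}$, we take $j=K$. If it fails there, bisection between a successful index and a failed index finds $j$ with $O(\log K)$ calls; no monotonicity is needed. Each block thus costs $O(K+\log^3D)=O(K)$ gradients. It stays within distance $K(1+\ell)+O(\log D)$ of its starting point, so all calls occur within $O(D)$ of $o$, as assumed.

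A block with $j=K$ lowers the level by at least $K\ell$. Since aligned points have nonnegative level, there are at most $3D/(K\ell)$ such blocks.

Consider a completed block with $j<K$. Then $x^{(j+1)}$ is not aligned. So there is $i\le j$ such that $x^{(i)}$ is aligned and $x^{(i+1)}$ is not. The next block starts at level $t(x^{(j)})-2\ell\ge0$, and hence $t(x^{(i)})\ge2\ell$. By Lemma 6, $t(x^{(i)})$ lies in a rough interval. Since $2\ell>1$, all later blocks start below that interval. There are therefore $O(\sqrt D\log D)$ such blocks.

Including the block that halts, step 2 costs

$$O(K)\left(\frac{3D}{K\ell}+O(\sqrt D\log D)+1\right)=O\!\left(\frac D{\log D}\right),$$

and it ends with $R<2$.

In step 3, each scale starts with $R\le4\sigma$. By Lemma 4, $\lceil4/c_0\rceil$ calls give $R<2\sigma$. So $O(\log^2D)$ gradients give $R\le D^{-20}$.

In step 4, each cycle costs $O(\log D)$ gradients and divides the error bound by at least $\sqrt D$. This step costs $O(\log D+\log(1/\varepsilon))$. Adding the three costs proves the theorem. ∎

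### B.5 Queries of Higher Order

*Proof of Theorem 3.* At least one query is necessary, as two one-point instances at distance $2D$ show. Theorem 1 with $k=1$ then forces $CT\log(Dp)\ge D/2$. This proves the lower bound.

For $p\le D^4$, Theorem 2 gives the upper bound. Let $p>D^4$, and let $x$ be a point with $R(x)\le D$. Use Poincaré ball coordinates centered at $x$. One query gives the Taylor polynomial $F_p$ of degree $p$ in these coordinates.

On the diameter $z\mapsto zv$, where $|v|=1$, the hyperbolic law of cosines gives

$$\cosh\operatorname{dist}(zv,q_i)=A_i\,\frac{1+z}{1-z}+B_i\,\frac{1-z}{1+z},$$

with $A_i,B_i>0$ and $A_i+B_i=\cosh r_i\le e^{3D}$. For complex $|z|<1$, the right side has positive real part. Hence $F(zv)$ extends holomorphically to the unit disk.

Since $|\Psi(c)|\le C(1+\log(1+|c|))^2$, this extension is bounded by $C(D+\log p)^2\le Cp$ on $|z|=1-1/p$. Cauchy's estimates give

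$$|F-F_p|\le Cp^{3/2}e^{-\sqrt p/2}\le\tfrac1{100}$$

on the coordinate ball of radius $1-p^{-1/2}$. This is a geodesic ball of radius $\ell_p\ge\frac12\log p$.

Let $x'$ minimize $F_p$ on this ball, and let $x^+$ minimize $F$ on it. Then $F(x')\le F(x^+)+\frac1{50}$, and strong convexity gives $\operatorname{dist}(x',x^+)\le\frac15$.

If $R(x)\le\ell_p$, then $x^+=x^*$ and $R(x')\le\frac15$. Otherwise $x^+$ lies on the boundary of the ball, and $g(x^+)$ points toward $x$. Since $\langle g,e\rangle<0$, the angle at $x^+$ between $x$ and $x^*$ is obtuse. The law of cosines gives $\cosh R(x)\ge\cosh\ell_p\cosh R(x^+)$, and so

$$R(x')\le R(x)-\ell_p+\log4+\tfrac15\le R(x)-\ell_p/2.$$

Starting from $o$ and repeating, we reach $R\le\frac15$ after $O(1+D/\log p)$ queries, and further repetitions preserve this bound. Since $p>D^4$, the number of queries is $O(1+D/\log(Dp))$. ∎
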